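# Robust Reset Controller Synthesis for Delay Hybrid Systems in Quasi-Polynomial Time, with a Matching Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reset controller for a delay hybrid system chooses the entire history from which each mode starts, so its synthesis is a search over a function space. We determine the complexity of this search for reach-avoid objectives with a robustness margin $\varepsilon$. We consider polynomial dynamics with one constant delay per mode and bounded semialgebraic sets. The dimension is fixed, as is a bound on the size and Lipschitz constant of the vector fields, with time measured in delays. Our algorithm returns only correct controllers, succeeds whenever a solution with margin $\varepsilon$ exists, and runs in time $(1/\varepsilon)^{O(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$ times a polynomial in the input length. It needs no stability assumption, certificate template or time horizon. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor, even for one fixed linear equation with non-convex safe sets. Verifying a given history takes time polynomial in $1/\varepsilon$. With a control input or a second, incommensurate delay, synthesis is NP-hard even when $1/\varepsilon$ is given in unary.

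## 1 Introduction

Hybrid systems model cyber-physical systems by combining continuous evolution with discrete transitions. Sensing, communication and actuation introduce delays, so the evolution in each mode is often governed by a delay differential equation (DDE). Its state is a function, namely the history over one delay interval.

Such a system can be controlled by feedback, by switching logic, or by resets. A reset controller prescribes the history from which a mode starts. Su et al. [1] formulated the synthesis of these controllers for reach-avoid objectives, and suggested that resets can meet some goals more simply than the other mechanisms. Their method combines barrier functionals with the pruning of a graph. Its completeness statement assumes that the reach-avoid set of every mode can be computed exactly, and the cost of complete synthesis is left open.

Following the robust approach to hybrid systems [3,4], we ask for an algorithm that succeeds whenever the objective can be met with a margin $\varepsilon$. Without delay and in fixed dimension, a grid of polynomial size in $1/\varepsilon$ suffices. With delay, a grid of histories has size exponential in a power of $1/\varepsilon$. We show that the true cost lies strictly between the two, assuming ETH.

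Write $\varepsilon=2^{-m}$. For one delay per mode, bounded sets, and fixed dimension and Lipschitz bound, our contributions are the following.

- We verify a given history over unbounded time, up to a constant-factor gap in the margin, in time $2^{O(m)}$ (Theorem 1).
- We synthesize reset controllers in time $2^{O(m^2/\log m)}$. The method is sound, and it is complete for instances with margin $\varepsilon$ (Theorems 2 and 3).
- We prove that, under ETH, time $2^{c\,m^2/\log m}$ does not suffice for some $c>0$. This holds for a fixed five-dimensional linear DDE and non-convex sets of description length polynomial in $m$ (Theorem 4).
- We prove NP-hardness, with $1/\varepsilon$ in unary, when the controller chooses an input signal instead of a history, or when a second, incommensurate delay is present (Theorem 5). Under ETH, reset synthesis is thus easier than feedback synthesis in the worst case.

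**Related work.** Barrier methods for DDEs [1,5,6] give sufficient conditions within a template. Flowpipe methods [7] treat bounded horizons. The unbounded analyses in [2,8] rely on stability, and the symbolic models of Pola et al. [9] require incremental stability and start from a given history. To our knowledge, neither a subexponential complete algorithm nor a matching lower bound was known for the search over all histories.

Several of our tools are classical. Nets of Lipschitz functions come from Kolmogorov and Tikhomirov [10], where the order $m^2/\log m$ also occurs as an entropy of entire functions. Repeated covering under a smoothing map underlies the theory of finite-dimensional attractors [11,12], which has been applied numerically to DDEs [13]. Stacking delay intervals into a boundary value problem is standard in optimal control [14], as is chattering [15]. Grouping variables to obtain quasi-polynomial lower bounds from ETH [16] appears, for example, in [17].

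**Organization.** Sect. 2 fixes the model and the problem. Sect. 3 solves the problem for one DDE, and Sect. 4 for hybrid systems. Sect. 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Preliminaries and Problem Formulation

**Notations.** We write $|\cdot|$ for the maximum norm on $\mathbb R^n$, and $\|\cdot\|$ for the supremum norm on $\mathcal C=C([0,1],\mathbb R^n)$. Let $\mathbb B=[-1,1]^n$. The set $A^{-r}$ consists of the points whose closed $r$-ball lies in $A$. A *polygon* is a continuous piecewise linear function with rational vertices. Logarithms have base 2, and $\varepsilon=2^{-m}$ with an integer $m\ge2$.

### 2.1 Delay Differential Equation

After rescaling time, a DDE with one constant delay reads
$$\dot x(t)=f(x(t),x(t-1)).\tag{1}$$
We assume, for an integer $L\ge1$, that
$$|f|\le L,\qquad |f(x,y)-f(x',y')|\le L\max(|x-x'|,|y-y'|).$$
It suffices that this holds on $\mathbb B\times\mathbb B$, since we always extend $f$ by clipping its arguments to $\mathbb B$. The numbers $n$ and $L$ are fixed, and all implicit constants and degrees of polynomials may depend on them.

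A *history* is a continuous function $\phi:[-1,0]\to\mathbb R^n$, which we identify with its shift in $\mathcal C$. An *$\varepsilon$-trajectory* from $\phi$ is a continuous extension $x$ of $\phi$ that is Lipschitz on $[0,\infty)$ and satisfies (1) almost everywhere up to an error of norm at most $\varepsilon$.

**Definition 1 (Winning History).** A *task* is a triple $(I,S,T)$ with $I,T\subseteq S\subseteq\mathbb B$. A history $\phi$ is *$\varepsilon$-winning* if it takes values in $I^{-\varepsilon}$ and every $\varepsilon$-trajectory $x$ from $\phi$ has a time $t^*\ge0$ with
$$x(t^*)\in T^{-\varepsilon},\qquad x([0,t^*])\subseteq S^{-\varepsilon}.$$

We use this definition for any margin in place of $\varepsilon$, including $0$. The $0$-winning histories are the elements of the reach-avoid set of [1] that take values in $I$.

The input consists of a polynomial $f$ and Boolean combinations of polynomial inequalities, all with rational coefficients in dense encoding. First-order sentences over the reals with a fixed number of variables are decidable in polynomial time [18]. Hence so is membership of a rational point in $I^{-r}$, $S^{-r}$ or $T^{-r}$. Our algorithms use only these tests and approximate evaluation of $f$. We suppress factors polynomial in the input length.

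### 2.2 Delay Hybrid Automata

**Definition 2 (Delay Hybrid Automaton, after [1,2]).** A dHA has a finite set $Q$ of modes, a set $Q_0\subseteq Q$ of initial modes, and edges $e=(q,q')$ with guards $G_e$. Each mode $q$ has

- a DDE of the form (1), in its own time unit;
- an open domain $\mathrm{Dom}_q\subseteq\mathbb B$;
- a safe set $S_q$ and a target set $T_q\subseteq S_q$;
- a set $I_q\subseteq \mathrm{Dom}_q\cap S_q$ of values that a reset may write.

A *reset controller* specifies a non-empty set of initial pairs $(q,\phi)$, with $q\in Q_0$ and $\phi$ valued in $I_q$. For each $e=(q,q')$ and $x\in G_e$, it also specifies a set $\mathrm{Reset}(e,x)$ of histories valued in $I_{q'}$.

An execution follows the DDE of its current mode. At $x\in G_e$ it may jump along $e$ and restart from any history in $\mathrm{Reset}(e,x)$. An empty reset set disables the jump. On reaching $\partial\mathrm{Dom}_q$ the execution must jump, and it is blocked if it cannot. The controller is *correct* if every maximal execution reaches a target state and is safe up to that moment.

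**Remark 1.** As in [1], a reset overwrites the whole history, including the present state. We force a jump when the boundary of the domain is reached, whereas [1] forces it when the domain is left. Durations of jumps do not affect correctness and are omitted.

### 2.3 Problem Formulation

For a mode $q$ and a set $W\subseteq Q$, let $G$ be the union of the guards of the edges from $q$ into $W$. Define $\mathrm{Task}(q,W)=(I_q,S,T)$ by
$$S=\mathbb B\setminus\Big((\overline{\mathrm{Dom}_q}\setminus S_q)\cup\big(\partial\mathrm{Dom}_q\setminus(G\cup T_q)\big)\Big),\qquad T=S\cap\big(T_q\cup(\mathbb B\setminus\mathrm{Dom}_q)\big).$$
This task asks the mode to reach its target safely, or to exit safely towards $W$. Both sets grow with $W$, and the membership tests above remain polynomial.

**Definition 3 (Plan).** A *plan with margin $\varepsilon$* is a list $(q_1,\phi_1),\dots,(q_l,\phi_l)$ with distinct modes and $q_l\in Q_0$, in which each $\phi_i$ is $\varepsilon$-winning for $\mathrm{Task}(q_i,\{q_1,\dots,q_{i-1}\})$.

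Proposition 1 in Sect. 4 shows that a correct controller exists exactly when a plan with margin $0$ exists. We study the robust version.

> **Robust Reset Controller Synthesis.** Given a dHA and $\varepsilon$, return a correct reset controller or report failure. Failure is allowed only if no plan with margin $\varepsilon$ exists.

## 3 Reach-avoid Analysis for DDE

Throughout this section, we fix a task $(I,S,T)$ and put $\Lambda=3^LL$.

### 3.1 Chains and Smoothing

For $g\in\mathcal C$, let $\Phi g\in\mathcal C$ be the solution of $\dot z=f(z,g)$, $z(0)=g(1)$. Then $\Phi g$ is $L$-Lipschitz, and $\Phi\phi,\Phi^2\phi,\dots$ are the successive segments of the solution from $\phi$. Let $\mathcal L(R)$ be the set of $R$-Lipschitz functions in $\mathcal C$ of norm at most $R$.

A *$\sigma$-chain* from $g_0$ is a sequence in $\mathcal C$ with $\|g_{j+1}-\Phi g_j\|\le\sigma$. It *succeeds with margin $\mu$ at $(j,\theta)$*, where $j\ge1$, if $g_j(\theta)\in T^{-\mu}$ and $g_i(s)\in S^{-\mu}$ for all $(1,0)\le(i,s)\le(j,\theta)$ in lexicographic order. A history is *$\sigma$-solid* if every infinite $\sigma$-chain from it succeeds with margin $\sigma$.

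**Lemma 1.**

(a) If $\|g-g'\|\le r$, then $\Phi g-\Phi g'\in\mathcal L(\Lambda r)$.

(b) If $z$ is Lipschitz, $z(0)=g(1)$ and $|\dot z-f(z,g)|\le r$ a.e., then $\|z-\Phi g\|\le\Lambda r$.

(c) Every $\sigma$-chain satisfies $\|g_j-\Phi^jg_0\|\le\Lambda^j\sigma$.

(d) An $\varepsilon$-winning history is $\varepsilon/(3L)$-solid. A $\sigma$-solid history with values in $I^{-\sigma}$ is $\sigma/\Lambda$-winning.

*Proof.* For (a), Gronwall's inequality bounds the difference by $e^Lr$, so its derivative is bounded by $Le^Lr$. Gronwall's inequality also gives (b). Part (c) follows from (a) by induction.

For (d), let $\sigma=\varepsilon/(3L)$ and let $(g_j)$ be a $\sigma$-chain. Put $z_0=g_0$ and
$$z_{j+1}(\theta)=(\Phi g_j)(\theta)+\theta\,\big(g_{j+1}(1)-(\Phi g_j)(1)\big).$$
These segments join continuously, $\|z_j-g_j\|\le2\sigma$, and $|\dot z_{j+1}-f(z_{j+1},z_j)|\le\sigma+2L\sigma\le\varepsilon$. They therefore form an $\varepsilon$-trajectory, and the chain succeeds with margin $\varepsilon-2\sigma\ge\sigma$. The second claim holds because, by (b), the segments of a $\sigma/\Lambda$-trajectory form a $\sigma$-chain. ∎

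**Lemma 2.** For rational $R>0$ and an integer $q\ge1$, one can list a set $\mathcal N(R,q)\subseteq\mathcal L(R)$ of $2^{O(q)}$ polygons such that every element of $\mathcal L(R)$ is within $2R/q$ of one of them. The size of this set does not depend on $R$.

*Proof.* Round the coordinates of $v\in\mathcal L(R)$ at the points $i/q$ down to multiples of $R/q$, and interpolate. Consecutive values differ by $0$ or $\pm R/q$ in each coordinate. So the result lies in $\mathcal L(R)$, and there are at most $(2q+1)^n3^{nq}$ possibilities. Rounding and interpolation each contribute an error of at most $R/q$. ∎

For a polygon $g$, Euler's method with rounding computes a $2L$-Lipschitz polygon $\Phi_rg$ within $r$ of $\Phi g$. Its encoding length is polynomial in $1/r$, $\|g\|$ and the Lipschitz constant of $g$. The time is polynomial in these quantities and the encoding length of $g$.

### 3.2 Verifying a History

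Given a polygon $\psi$ and a rational $\sigma\in(0,1]$, put $\rho=\sigma/(2\Lambda)$. Fix a uniform mesh of $[0,1]$ with $\lceil 3L/\rho\rceil$ intervals. We classify a polygon $g$ as follows.

- It is a *goal* if $g(\theta)\in T^{-3\rho}$ at some mesh point $\theta$, and $g(s)\in S^{-3\rho}$ at all mesh points $s\le\theta$.
- It is *live* if it is not a goal and $g(s)\in S^{-3\rho}$ at all mesh points.
- It is *dead* otherwise.

**Algorithm 1: Verify$(\psi,\sigma)$.**

1. Start a graph with the root $\psi$, which is not classified.
2. Expand the root and each live node $g$ once. The *children* of $g$ are the polygons $\Phi_{\rho/16}g+v$ with $v\in\mathcal N(\Lambda\rho,16\Lambda)$.
3. For each child, draw an edge from $g$ to an existing non-root node within $\rho/2$ of it. If there is none, make the child a new node and draw the edge to it.
4. Accept if the final graph has no dead node and no cycle.

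**Theorem 1.** Algorithm 1 runs in time polynomial in $1/\sigma$ and in the norm, Lipschitz constant and encoding length of $\psi$. It accepts if $\psi$ is $\sigma$-solid. If it accepts, then $\psi$ is $\sigma/(8\Lambda)$-solid.

Intuitively, one step of the DDE lets us halve the diameter of a set at the price of splitting it into constantly many pieces. Only $O(\log(1/\rho))$ halvings are needed.

*Proof.* **Complexity.** Non-root nodes are $3L$-Lipschitz, so live nodes take values in $\mathbb B$. Let $\kappa=|\mathcal N(1,48\Lambda)|$. We claim that if a set of expanded nodes has diameter at most $r$, where $r\ge\rho/2$, then its children are covered by $\kappa$ sets of diameter at most $r/2$.

Pick $g_0$ in the set. By Lemma 1(a), each child is within $\rho/16\le r/8$ of $\Phi g_0+\mathcal L(3\Lambda r)$. It is therefore within $r/4$ of $\Phi g_0+\mathcal N(3\Lambda r,48\Lambda)$, which proves the claim.

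Regard each non-root node as a descendant of the node that created it, and let $J=\lceil\log(4/\rho)\rceil$. By the claim, the nodes of depth $d\le J$ are covered by $\kappa^d$ sets of diameter at most $\rho/2$. Every deeper node descends in exactly $J$ steps from a live node, and the live nodes have diameter at most $2$. Hence all deeper nodes together are covered by $\kappa^J$ sets of diameter at most $\rho/2$.

Non-root nodes are more than $\rho/2$ apart. At any stage there are thus at most $(J+1)\kappa^J=\rho^{-O(1)}$ of them, each of polynomial encoding length.

**Soundness.** Suppose the algorithm accepts, and let $(x_j)$ be a $\rho/4$-chain from $\psi$. Assume that $x_j$ is within $\rho$ of an expanded node $g$. By Lemmas 1(a) and 2, some child of $g$ is within $\rho/8+\rho/16+\rho/4<\rho/2$ of $x_{j+1}$. So some successor of $g$ is within $\rho$ of $x_{j+1}$.

The chain is therefore followed within $\rho$ by a path, which must end in a goal node. Between mesh points, nodes vary by at most $\rho$. The chain thus succeeds with margin $\rho$, and $\psi$ is $\rho/4$-solid.

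**Completeness.** Every edge $g\to g'$ satisfies $\|g'-\Phi g\|\le\rho/2+\rho/16+\Lambda\rho\le\sigma$. If the algorithm rejects, there is a path from the root that contains no goal and is either infinite or ends in a dead node. In the latter case, extend it by iterating $\Phi$. We obtain a $\sigma$-chain.

Suppose this chain succeeds with margin $\sigma\ge6\rho$ at $(j,\theta)$. If $g_j$ is on the path, rounding $\theta$ down to the mesh shows that $g_j$ is a goal. Otherwise the dead node precedes $g_j$ and takes values in $S^{-\sigma}$. Both are impossible, so $\psi$ is not $\sigma$-solid. ∎

**Remark 2.** Every history within $\sigma/(2\Lambda)$ of a $\sigma$-solid history is $\sigma/2$-solid. If resets are restricted to constant histories, we can therefore test a grid of constants, and synthesis takes time polynomial in $1/\varepsilon$. This includes the delay-free case.

### 3.3 Searching for a History

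We now search all histories without enumerating them. After $k\approx m/\log m$ delay intervals, few distinguishable states remain. We guess the state at that time, and then sweep through the first $k$ intervals simultaneously to find a history that leads to it. Set
$$\sigma=\frac{\varepsilon}{3L},\qquad \rho=\frac{\sigma}{8\Lambda},\qquad k=\min\{j: m^{-j}\le\rho\},\qquad \sigma'=\frac{\rho}{\Lambda^{k}},\qquad \delta=\frac{\sigma'}{13L^2\Lambda}.$$
The number $1/\delta$ is an integer. Let $V=(2/\delta+1)^n$ be the size of the grid $\delta\mathbb Z^n\cap\mathbb B$, and put $H=2V/\delta^2$ and $h=1/H$. Then $k=O(m/\log m)$ and $H=2^{O(m)}$.

**Lemma 3.** In time $2^{O(km)}$ one can list a set $\mathcal G$ of polygons such that, for every history $\phi$ with values in $\mathbb B$, some element of $\mathcal G$ is within $\rho$ of $\Phi^k\phi$.

*Proof.* Put $r_j=m^{-j}$, $\mathcal G_0=\{0\}$ and
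$$\mathcal G_{j+1}=\{\Phi_{r_{j+1}/2}\,g+v:\ g\in\mathcal G_j,\ v\in\mathcal N(\Lambda r_j,4\Lambda m)\}.$$
By Lemmas 1(a) and 2 and induction, $\Phi^j\phi$ is within $r_j$ of $\mathcal G_j$. Each step multiplies the size by $2^{O(m)}$. Take $\mathcal G=\mathcal G_k$. ∎

A *walk* is a sequence $w_0,\dots,w_H$ of grid points with $|w_{i+1}-w_i|\le\delta$. We identify it with the polygon that has value $w_i$ at $ih$. The next lemma requires no regularity of $\phi$ beyond continuity.

**Lemma 4.** For every history $\phi$ with values in $\mathbb B$, there is a walk $\psi$ such that each $w_i$ is within $\delta/2$ of a value of $\phi$ and $\|\Phi\psi-\Phi\phi\|\le10L^2\Lambda\delta$.

*Proof.* Let $U$ be the set of grid points within $\delta/2$ of the range of $\phi$. The closed $\delta/2$-balls around these points cover the range, and each meets it. Since the range is connected, $U$ is connected under steps of length at most $\delta$. Let $\bar\phi(\theta)\in U$ be a nearest grid point to $\phi(\theta)$, with ties broken in a fixed order. A spanning tree gives a closed tour of $U$ from $\bar\phi(1)$ with at most $2V=\delta^2H$ steps.

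Split $[0,1]$ into blocks of length $\delta$, each of $\delta H$ steps. Within a block, let $\mu_w$ be the time that $\bar\phi$ spends at $w$. The walk makes the tour, rests at each $w$ for $\lfloor(1-\delta)\mu_wH\rfloor$ steps, and spends the remaining steps at $\bar\phi(1)$. These steps fit into the block, and the prescribed rests cover all but $\delta^2+Vh\le2\delta^2$ of its length. Hence, for every fixed $a$,
$$\Big|\int_{\text{block}}\big(f(a,\psi)-f(a,\phi)\big)\Big|\le 4L\delta^2+\tfrac12L\delta^2.$$

Let $x=\Phi\phi$, which is $L$-Lipschitz. Take for $a$ the value of $x$ at the start of the block. Replacing $a$ by $x(\theta)$ adds at most $2L^2\delta^2$. Summing over complete blocks, and allowing $2L\delta$ for an incomplete one, we obtain
$$\Big|\int_0^\theta\big(f(x,\psi)-f(x,\phi)\big)\Big|\le9L^2\delta\qquad(0\le\theta\le1).$$
Since $|\psi(1)-\phi(1)|\le\delta/2$, Gronwall's inequality finishes the proof. ∎

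Fix a computable rounding $F$ of $f$, with values in $h\mathbb Z^n$ and $|F-f|\le h$. The *table* of a walk has rows $0\le j\le k$ and columns $0\le i\le H$. It is defined by $z_{0,i}=w_i$ and, for $j\ge1$,
$$z_{j,i+1}=z_{j,i}+hF(z_{j,i},z_{j-1,i}),\tag{2}$$
$$z_{j,0}=z_{j-1,H}.\tag{3}$$
Let $z_j$ be the polygon through row $j$. For $j\ge1$ it varies by at most $2Lh\le\rho$ on each step, and
$$|\dot z_j-f(z_j,z_{j-1})|\le h+L\max(2Lh,\delta)\le3L^2\delta.$$
By Lemma 1(b), $z_0,\dots,z_k$ is a $3L^2\Lambda\delta$-chain. If the walk is obtained from $\phi$ by Lemma 4, then $\phi,z_1,\dots,z_k$ is a $13L^2\Lambda\delta$-chain. Both are $\sigma'$-chains, so Lemma 1(c) gives, for $1\le j\le k$,
$$\|z_j-\Phi^jz_0\|\le\rho\quad\text{for every table},\tag{4}$$
$$\|z_j-\Phi^j\phi\|\le\rho\quad\text{for the table obtained from }\phi.\tag{5}$$

**Lemma 5.** Suppose each position $(j,i)$ carries a constraint on $z_{j,i}$ that can be tested in time $2^{O(m)}$. In time $2^{O(km)}$ one can find a table that meets all constraints, or determine that none exists.

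*Proof.* All entries lie in $h^2\mathbb Z^n$ and have norm at most $1+2Lk$. So there are $2^{O(km)}$ possible columns. By (2), column $i+1$ is determined by column $i$ and the next step of the walk. Condition (3) involves only columns $0$ and $H$.

For each admissible column $0$, compute successively the set of admissible columns reachable at step $i$, storing one predecessor for each. At step $H$, test (3). ∎

We use two types of constraint systems. Both require row $0$ to lie in $I^{-\sigma/2}$.

- **Type A**, for a position $(j^*,i^*)$ with $j^*\ge1$. We require $z_{j^*,i^*}\in T^{-\sigma/2}$, and $z_{j,i}\in S^{-\sigma/2}$ for all $(1,0)\le(j,i)\le(j^*,i^*)$.
- **Type B**, for $\gamma\in\mathcal G$. We require rows $1,\dots,k$ to lie in $S^{-\sigma/2}$, and $|z_{k,i}-\gamma(ih)|\le2\rho$ for all $i$.

**Algorithm 2: Search$(I,S,T,\varepsilon)$.**

1. For each constraint system of type A or B, look for one table by Lemma 5.
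2. If a table is found, run Verify$(z_0,\sigma')$, and return $z_0$ if it is accepted.
3. If no history is returned, report failure.

**Theorem 2.** Algorithm 2 runs in time $2^{O(m^2/\log m)}$. It returns a history whenever an $\varepsilon$-winning history exists. Every returned history is $\varepsilon'$-winning, where
$$\varepsilon'=\frac{\varepsilon}{192L\Lambda^{k+3}}=\varepsilon^{1+O(1/\log m)}.$$

*Proof.* The time bound follows from Lemmas 3 and 5 and Theorem 1.

**Soundness.** A returned history takes values in $I^{-(\sigma/2-\delta)}\subseteq I^{-\sigma'}$ and is $\sigma'/(8\Lambda)$-solid. By Lemma 1(d), it is winning with margin $\sigma'/(8\Lambda^2)=\varepsilon'$.

**Completeness.** Let $\phi$ be $\varepsilon$-winning, hence $\sigma$-solid, and put $x_j=\Phi^j\phi$. We exhibit a constraint system that has a solution, and for which *every* solution has a $\sigma'$-solid row $0$. Theorem 1 then gives the claim.

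Row $0$ of the table obtained from $\phi$ lies in $I^{-\sigma/2}$. Also, for any table and any $\sigma'$-chain $(g_j)$ from its row $0$, Lemma 1(c) and (4) give
$$|g_j(s)-z_{j,\lfloor sH\rfloor}|\le3\rho\qquad(1\le j\le k,\ 0\le s\le1).\tag{6}$$
Note that $\sigma/2-3\rho\ge\sigma'$.

*Case 1: $(x_j)$ succeeds with margin $\sigma$ at some $(j^*,\theta)$ with $j^*\le k$.* By (5), the table obtained from $\phi$ solves the type A system for $(j^*,\lfloor\theta H\rfloor)$. For any solution of that system, (6) shows that every $\sigma'$-chain from row $0$ succeeds with margin $\sigma'$.

*Case 2: otherwise.* The chain $(x_j)$ succeeds later, so $x_1,\dots,x_k$ take values in $S^{-\sigma}$. Choose $\gamma\in\mathcal G$ within $\rho$ of $x_k$. By (5), the table obtained from $\phi$ solves the type B system for $\gamma$.

Take any solution of that system, and any $\sigma'$-chain $(g_j)$ from its row $0$. By (6), $g_1,\dots,g_k$ take values in $S^{-\sigma'}$. Compare $g_k(s)$ successively with $z_{k,i}$, $\gamma(ih)$, $x_k(ih)$ and $x_k(s)$, where $i=\lfloor sH\rfloor$. This gives $\|g_k-x_k\|\le3\rho+2\rho+\rho+\rho=7\rho$, and hence
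$$\|g_{k+1}-\Phi x_k\|\le\sigma'+7\Lambda\rho\le\sigma.$$
Therefore $\phi,x_1,\dots,x_k,g_{k+1},g_{k+2},\dots$ is a $\sigma$-chain. It succeeds with margin $\sigma$, and by the case assumption it does so at an index greater than $k$. Thus $(g_j)$ succeeds with margin $\sigma'$. ∎

## 4 Reset Controller Synthesis

We first show that plans capture the original synthesis problem.

**Proposition 1.** A dHA has a correct reset controller if and only if it has a plan with margin $0$. A plan yields such a controller directly.

*Proof.* Follow the solution from a history $\phi$ valued in $I_q$ up to its first contact with $\partial\mathrm{Dom}_q$, if there is one. By the definition of the task, $\phi$ is $0$-winning for $\mathrm{Task}(q,W)$ exactly when this solution either reaches $T_q$ safely, or reaches the boundary safely inside the guard of an edge into $W$.

Given a plan, start from $(q_l,\phi_l)$. Let the reset set of an edge $(q_i,q_j)$ be $\{\phi_j\}$ if $j<i$, and let all other reset sets be empty. In each mode, an execution remains safe until it reaches the target or jumps, and one of the two must happen. Each jump lowers the index, so the controller is correct.

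Conversely, suppose no plan with margin $0$ exists. Take a maximal list as in Definition 3 with margin $0$, dropping the requirement $q_l\in Q_0$. Its set of modes $W$ contains no initial mode, since otherwise a prefix would be a plan.

For any controller, consider an execution that jumps only when forced. It starts outside $W$. By maximality, in a mode $q\notin W$ its history is not $0$-winning for $\mathrm{Task}(q,W)$. It therefore does not reach $T_q$ safely. Instead it becomes unsafe, stays forever, is blocked, or jumps to a mode outside $W$. So the controller is not correct. ∎

**Algorithm 3: Synthesize.**

1. Start with the empty list, and let $W$ denote the set of listed modes.
2. While Algorithm 2 returns a history $\phi$ for $\mathrm{Task}(q,W)$ for some $q\notin W$, append $(q,\phi)$ to the list.
3. If an initial mode is listed, truncate the list there and return the controller of Proposition 1. Otherwise report failure.

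**Theorem 3.** For fixed $n$ and $L$, Algorithm 3 solves Robust Reset Controller Synthesis in time $2^{O(m^2/\log m)}$ times a polynomial in the input length. Every returned controller comes from a plan with margin $\varepsilon^{1+O(1/\log m)}$.

*Proof.* There are at most $|Q|^2$ calls to Algorithm 2. The time bound, the margin and correctness follow from Theorem 2 and Proposition 1.

Suppose a plan with margin $\varepsilon$ exists, and let $q_i$ be its first mode outside the final set $W$. Tasks grow with $W$, so $\phi_i$ is $\varepsilon$-winning for $\mathrm{Task}(q_i,W)$. Algorithm 2 would then have returned a history, which is a contradiction. Hence $W$ contains every mode of the plan, including an initial one. ∎

## 5 Lower Bounds

ETH [16] asserts that, for some $c_0>0$, no deterministic algorithm solves 3-SAT with $\nu$ variables in time $O(2^{c_0\nu})$. We reduce 3-SAT to the following *gap problem*:

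> Distinguish tasks that have an $\varepsilon$-winning history from tasks that have no $0$-winning history.

Our tasks lie in $[-\frac34,\frac34]^n$. Each is therefore $\mathrm{Task}(q,\emptyset)$ for a one-mode dHA with domain $(-1,1)^n$, and any algorithm for robust synthesis solves the gap problem. We assume that formulas have no repeated clauses, so there are at most $8\nu^3$ clauses.

### 5.1 Gates and Signals

The systems below consist of a clock $\dot c=s$, $\dot s=0$, and further coordinates $\xi$. The derivative of each coordinate of $\xi$ is a single present or delayed coordinate, or an input bounded by $1$. Thus $L=1$.

Fix an integer horizon $K\ge2$. A *gate* consists of a compact interval $J\subseteq[\frac14,K-1]$, possibly a point, a rational linear form $\pi$, and a finite set $A\subseteq\mathbb Q$. We write it as "$\pi\approx A$ on $J$". A solution *passes it with tolerance $\gamma$* if $\operatorname{dist}(\pi(\xi(t)),A)\le\gamma$ for all $t\in J$.

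Let $B\ge1$ bound the $\ell^1$-norms of the forms. Let $M\ge1$ be such that $\varepsilon$-trajectories stay within $M\varepsilon$ of the exact solution on $[0,K]$. By Gronwall's inequality, $M=3^K$ always works.

**Lemma 6.** Let $0<\gamma\le1$ and $\varepsilon\le\gamma/(40K^2MB)$. From a finite set of gates one can construct a task, described by $O(|A|+1)$ linear inequalities per gate and constantly many others, with these properties.

(i) If the task has a $0$-winning history, some solution of the linear system passes all gates with tolerance $\gamma$.

(ii) If some solution with $|\xi|\le\frac12$ on $[-1,K]$ passes all gates with tolerance $0$, the task has an $\varepsilon$-winning history.

*Proof.* Call $2Kc$ the *reading* of the clock. For each gate, choose a rational interval $\tilde J$ that contains the $4K^2\varepsilon$-neighbourhood of $J$ and lies in its $5K^2\varepsilon$-neighbourhood. Define
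$$S=\{(c,s,\xi)\in[-\tfrac34,\tfrac34]^n:\ \text{for every gate, } 2Kc\in\tilde J\Rightarrow\operatorname{dist}(\pi(\xi),A)\le\gamma\},$$
$$T=S\cap\{2Kc\ge K-\tfrac12\},\qquad I=S\cap\{|c|\le\varepsilon,\ |s-\tfrac1{2K}|\le\varepsilon\}.$$

(i) Along a solution from a history in $I$, the reading at time $t\le K$ is within $4K^2\varepsilon$ of $t$. A winning solution therefore stays in $S$ until time $K-1$, so clipping is inactive. At each $t\in J$ its reading lies in $\tilde J$, and so it passes the gate.

(ii) Complete the given solution with the clock history $c=0$, $s=1/(2K)$. No $\tilde J$ meets $[-2K\varepsilon,2K\varepsilon]$, so this history takes values in $I^{-\varepsilon}$.

Let $(c,s,\xi)$ be within $\varepsilon$ of an $\varepsilon$-trajectory at a time $t\le K$. It is within $2M\varepsilon$ of the given solution, so it lies in $[-\frac34,\frac34]^n$ and its reading is within $4KM\varepsilon$ of $t$. If the reading lies in $\tilde J$, then $t$ is within $9K^2M\varepsilon$ of some $t'\in J$. The solution is $1$-Lipschitz on $[0,K]$, so $\xi$ is within $11K^2M\varepsilon$ of its value at $t'$. Hence $\operatorname{dist}(\pi(\xi),A)\le\gamma$, and the point lies in $S$. For $t=K$ it also lies in $T$. ∎

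The next lemma says that a history can prescribe values in $k$ later intervals independently. The price is an amplitude that shrinks with $k$.

**Lemma 7.** Let $k\ge1$. Let $J_1,\dots,J_r\subset(0,1)$ be compact intervals at distance at least $w$ from each other and from $0$ and $1$. Let $P_1,\dots,P_r$ be polynomials that are bounded by $\beta$ on $[0,1]$, together with all their derivatives. Then there is a continuous function $x$ on $[-2,k+2]$ such that

- $\dot x(t)=x(t-1)$ for $t\ge-1$, and $x(1)=0$;
- $x(j+\theta)=P_i^{(k-j)}(\theta)$ for $\theta\in J_i$ and $0\le j\le k$;
- $|x|\le\beta(33k/w)^{k+2}$.

*Proof.* We use the standard cutoffs of [19, §1.3]. Convolve the indicator of the $w/4$-neighbourhood of $J_i$ with $k+3$ centred uniform densities of width $w/(4(k+3))$. The result $\chi_i$ is of class $C^{k+2}$, equals $1$ near $J_i$, and is supported within $3w/8$ of $J_i$. Its derivative of order $l\le k+2$ is bounded by $(32k/w)^l$.

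Put $E=\sum_i\chi_iP_i$, and $x(j+\theta)=E^{(k-j)}(\theta)$ for $-2\le j\le k$ and $0\le\theta\le1$. These pieces vanish near their endpoints, so they join to a solution. The supports are disjoint, and Leibniz's rule gives the bound. Extending the solution to $[k+1,k+2]$ preserves the bound, since $x(k+1)=0$. ∎

### 5.2 Optimality of the Algorithm

**Theorem 4.** Consider the fixed linear system
$$\dot c=s,\quad \dot s=0,\quad \dot y(t)=y(t-1),\quad \dot u(t)=u(t-1),\quad \dot p(t)=u(t).\tag{7}$$
Under ETH, there is a constant $c_1>0$ such that its gap problem cannot be solved in time $O(2^{c_1m^2/\log m})$. This holds even for tasks given by Boolean combinations of linear inequalities of total length polynomial in $m$.

Intuitively, $y$ stores an assignment as the coefficients of a polynomial. The coordinate $u$ is a delayed copy of $p$. This lets the gates use $p$ as an accumulator across $k$ delay intervals, with one phase for each clause.

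*Proof.* **Encoding the formula.** Put $d=\lceil\log\nu\rceil$, $k=\lceil\sqrt{\nu/d}\,\rceil$, $R=2^d$ and $N=R^k$. After padding, an assignment is a vector $a\in\{0,\dots,N-1\}^k$, each entry having $k$ digits in base $R$.

A *test* $i$ consists of an integer linear form $\ell_i(a)=\sum_j\ell_{ij}a_j$ and sets $A_{i1},\dots,A_{ik}$ of at most $R^3$ non-negative integers each. A vector passes it if $\ell_i(a)\in A_i:=A_{i1}+\dots+A_{ik}$. We use two kinds of tests.

- For each $j$, a *range test* has $\ell_i=a_j$ and $A_{il}=R^{l-1}\{0,\dots,R-1\}$.
- For a clause whose literals lie in the entries $j_1,j_2,j_3$, a *clause test* has $\ell_i=a_{j_1}+Na_{j_2}+N^2a_{j_3}$. This number has $3k$ digits, and three distinct digits carry the three literals. Partition the digit positions into $k$ triples, with these three first. Let $A_{il}$ consist of the numbers whose non-zero digits lie in triple $l$. Then delete from $A_{i1}$ those that falsify all three literals.

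There are $r\le k+8\nu^3$ tests, with $\sum_j|\ell_{ij}|\le N^3$ and $A_i\subseteq[0,N^3]$. The formula is satisfiable exactly when some integer vector passes all of them.

**The gates.** Put $\theta_i=\frac13+\frac{i}{3r}$ and
$$b_{il}=\sum_{j=l}^k\ell_{ij}\frac{(\frac12-\theta_i)^{j-l}}{(j-l)!},\qquad\text{so that}\quad\sum_{l=1}^k|b_{il}|\le2N^3.$$
For a solution of (7), write $Y_j(\theta)=y(j+\theta)$. Then $Y_j'=Y_{j-1}$. Taylor's formula for $Y_j$ at $\theta_i$ has a remainder involving $Y_j^{(j)}=Y_0$, and it gives
$$\Big|\ell_i\big(Y_1(\tfrac12),\dots,Y_k(\tfrac12)\big)-\sum_{l=1}^kb_{il}Y_l(\theta_i)\Big|\le N^3\max_{[1/3,\,2/3]}|y|.\tag{8}$$
Set
$$K=k+2,\qquad \lambda=\frac1{28N^4(99kr)^{k+2}},\qquad \gamma=\frac{\lambda}{4N^3(N^3+3k+2)}.$$
For all $1\le i\le r$ and $1\le j\le k$, we impose the following gates.

- (G1) $y\approx0$ on $[\frac13,\frac23]$.
- (G2) $p\approx0$ at time $1$, and $u\approx0$ at time $2$.
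- (G3) $p\approx0$ at times $\theta_i$ and $k+\theta_i$.
- (G4) $u+b_{ij}y-p\approx\lambda A_{ij}$ at time $j+\theta_i$.

**From a solution to an assignment.** Suppose a solution passes all gates with tolerance $\gamma$. The function $u(t)-p(t-1)$ is constant for $t\ge1$, and by (G2) its absolute value is at most $2\gamma$. By (G4), there are $\omega_{ij}\in A_{ij}$ with
$$\big|p(j-1+\theta_i)-p(j+\theta_i)+b_{ij}Y_j(\theta_i)-\lambda\omega_{ij}\big|\le3\gamma.$$
Sum over $j$, and use (G3), (G1) and (8). The real vector $a_j=Y_j(\frac12)/\lambda$ then satisfies
$$\operatorname{dist}(\ell_i(a),A_i)\le(N^3+3k+2)\frac{\gamma}{\lambda}=\frac1{4N^3}\qquad\text{for all }i.$$
By the range tests, $a$ is within $1/(4N^3)$ of an integer vector $\bar a$. Hence $\operatorname{dist}(\ell_i(\bar a),A_i)<1$ for all $i$. All these numbers are integers, so $\bar a$ passes every test.

**From an assignment to a solution.** Suppose $a$ passes all tests, with $\ell_i(a)=\sum_j\omega_{ij}$ and $\omega_{ij}\in A_{ij}$. Obtain $y$ from Lemma 7, using the single interval $[\frac13,\frac23]$ and
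$$P(\theta)=\lambda\sum_{j=1}^ka_j\frac{(\theta-\frac12)^{k-j}}{(k-j)!}.$$
Here $\beta=2\lambda N$ suffices. Since $\deg P<k$, gate (G1) holds exactly. Moreover $Y_j(\frac12)=\lambda a_j$.

Define the partial sums
$$p_{ij}=\sum_{l=1}^j\big(b_{il}Y_l(\theta_i)-\lambda\omega_{il}\big).$$
Then $p_{i0}=0$, and $p_{ik}=0$ by (8). Also $|p_{ij}|\le5\lambda N^4$. Obtain $p$ from Lemma 7, using the points $\theta_i$, the spacing $w=1/(3r)$, and
$$P_i(\theta)=\sum_{j=0}^kp_{ij}\frac{(\theta-\theta_i)^{k-j}}{(k-j)!}.$$
Here $\beta=14\lambda N^4$ suffices. Put $u(t)=p(t-1)$.

Then $(y,u,p)$ solves (7) on $[0,K]$, with $p(j+\theta_i)=p_{ij}$. It passes all gates exactly, and by the choice of $\lambda$ it is bounded by $\frac12$.

**Parameters.** Take $B=4N^3$ and $M=3^K$. Then $\log(40K^2MB/\gamma)=O(kd)$, so Lemma 6 applies with $m=Ckd$ for an absolute integer constant $C$. A satisfiable formula yields a task with an $\varepsilon$-winning history. An unsatisfiable formula yields a task with no $0$-winning history.

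The task is computed in time polynomial in $\nu$. Since $m\ge\sqrt\nu$, its length is polynomial in $m$. Finally, $m^2=O(\nu\log\nu)$ and $\log m\ge\frac12\log\nu$, so $m^2/\log m=O(\nu)$. For small enough $c_1$, an algorithm with the stated running time would contradict ETH. ∎

### 5.3 Control Inputs and Two Delays

In the reduction above, each additional delay interval costs amplitude, and this limits $k$. A control input removes that cost. So does a second delay, which lets many accumulation steps fit into a bounded time.

**Theorem 5.** The following problems are NP-hard, even when $1/\varepsilon$ is given in unary.

(a) For the system
$$\dot c=s,\quad\dot s=0,\quad\dot y=v_1,\quad\dot z=v_2,\quad\dot p(t)=z(t),\quad\dot u(t)=z(t-1)$$
with inputs $|v(t)|\le1$ and a given constant history, distinguish whether some open-loop input makes the history $\varepsilon$-winning, or no measurable input makes it $0$-winning.

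(b) The gap problem for the system (7) extended by $\dot z(t)=u(t-\alpha)$, where $\alpha=\sqrt2-1$.

A feedback or switching law acts through the input signal that it generates. Hence (a) applies to the synthesis of such laws as well.

*Proof.* Let the formula have $r$ clauses, and write assignments as $a\in\{0,1\}^\nu$. Clause $i$ becomes the condition
$$a_{j_1}+2a_{j_2}+4a_{j_3}=:\sum_jb_{ij}a_j\in A_i,$$
where $A_i\subset\{0,\dots,7\}$ omits the falsifying value. Put $p_{ij}=\lambda\sum_{l\le j}b_{il}a_l$ and $\gamma=\lambda/(13\nu+3)$, with $\lambda$ chosen below. In both parts we include (G2), so that $|u(t)-p(t-1)|\le2\gamma$ for $t\ge1$.

(a) Take $K=\nu+2$ and $\theta_i=\frac13+\frac i{3r}$. The given history is $c=0$, $s=1/(2K)$, $\xi=0$. For $1\le j\le\nu$, add the gates

- $y\approx\{0,\lambda\}$ on $j+[\frac13,\frac23]$;
- $u+b_{ij}y-p\approx0$ at time $j+\theta_i$;
- $p\approx0$ at time $\theta_i$, and $p\approx\lambda A_i$ at time $\nu+\theta_i$.

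Suppose a solution passes them with tolerance $\gamma$. By continuity, $y$ stays within $\gamma$ of a single value $\lambda a_j$ on the $j$-th interval. Each accumulation step has error at most $\gamma+2\gamma+7\gamma$. Thus $\lambda\sum_jb_{ij}a_j$ is within $(10\nu+2)\gamma<\lambda$ of $\lambda A_i$, and $a$ satisfies the formula.

Conversely, let $a$ satisfy the formula. Use smooth bumps to construct $y$ and $p$ that vanish for $t\le0$ and near the integers, with $y=\lambda a_j$ on the $j$-th interval and $p(j+\theta_i)=p_{ij}$. Put $z=\dot p$, $u(t)=p(t-1)$ and $v=(\dot y,\ddot p)$. All these signals are $O(\lambda r^2)$, so a suitable $\lambda=\Theta(r^{-2})$ bounds them by $\frac12$.

Perturbations pass through at most two integrators, so $M=2K^2$ is valid. The proof of Lemma 6 applies unchanged to a fixed input, and $1/\varepsilon$ can be taken polynomial in $\nu$.

(b) Let $t_j$ be the fractional part of $(j+1)\alpha$, for $0\le j\le\nu$. The distance from $q\sqrt2$ to the integers is at least $1/(4q)$ for every integer $q\ge1$. Hence, with $\eta=1/(8(\nu+1))$, the intervals $W_j=[t_j,t_j+\eta]$ are at distance at least $\eta$ from each other and from $0$ and $1$. Put $\theta_{ij}=t_j+i\eta/r$ and $K=4$. Add the gates

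- $z\approx0$ at time $1+\alpha$;
- $p-u\approx0$ at every time $2+\theta_{ij}$;
- for $j\ge1$, $y\approx\{0,\lambda\}$ on $2+W_j$, and $z+b_{ij}y-p\approx0$ at time $2+\theta_{ij}$;
- $p\approx0$ at time $2+\theta_{i0}$, and $p\approx\lambda A_i$ at time $2+\theta_{i\nu}$.

Suppose a solution passes them with tolerance $\gamma$. The function $z(t)-p(t-\alpha)$ is constant for $t\ge\alpha$, with absolute value at most $2\gamma$. The time $2+\theta_{ij}-\alpha$ equals $2+\theta_{i,j-1}$ or $1+\theta_{i,j-1}$, and the values of $p$ at these two times differ by at most $3\gamma$. So $z(2+\theta_{ij})$ is within $5\gamma$ of $p(2+\theta_{i,j-1})$. The argument of (a) now yields a satisfying assignment, with total error at most $(13\nu+2)\gamma<\lambda$.

Conversely, given a satisfying assignment, apply Lemma 7 with $k=2$. For $y$, use the constant $\lambda a_j$ on $W_j$. For $p$, use the polynomial $p_{ij}(1+\theta-\theta_{ij})$ at the point $\theta_{ij}$, so that $p(1+\theta_{ij})=p(2+\theta_{ij})=p_{ij}$. Put $u(t)=p(t-1)$ and $z(t)=p(t-\alpha)$.

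This solution passes all gates exactly. All spacings are at least $\eta/r$, so it is bounded by $\frac12$ for some $\lambda$ that is inverse polynomial in $\nu$. Lemma 6 with $M=3^4$ finishes the proof. ∎

## 6 Conclusion

We have determined the cost of robust reset controller synthesis for delay hybrid systems with one delay per mode, bounded sets, and fixed dimension and Lipschitz bound. It is $2^{O(m^2/\log m)}$ for margin $2^{-m}$, and under ETH the order of the exponent cannot be improved. The superpolynomial part comes from the freedom to choose the history, since verification and constant resets are polynomial in the inverse margin. Under ETH, no quasi-polynomial bound holds in general once a control input or a second, incommensurate delay is allowed.

These are worst-case results. The constants in the exponent grow with $n$ and $L$, and we have not implemented the algorithms. Future work includes combining the search with barrier functionals to discard candidates early, and finding structural conditions on the sets and dynamics under which synthesis is polynomial.
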